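\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\awnn}{\mathsf{AWNN}}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\hr}{\widehat\rho}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\title{A Short Proof of the Error Bound for\\ Adaptively-weighted Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the main theorem of Sadhukhan, Paul and Dwivedi on $\awnn$, a matrix completion method that chooses nearest neighbor weights by solving a quadratic program. Their theorem bounds the mean squared error of a row when entries are missing. The original argument solves the program explicitly and then studies stopped martingales for every neighboring row. We compare the minimizer with uniform weights and use one scalar martingale for all rows together. The resulting bound is at least as tight and has a smaller failure probability. The original statement leaves out some hypotheses that its proof uses. We state these explicitly and show by examples that the theorem is false if any one of them is dropped.
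\end{abstract}

\section{Introduction}

An unobserved value can often be guessed from the records that most resemble the incomplete one. A recommender system does this when it averages the ratings of like-minded users, and a panel study does it when it builds a counterfactual from comparable units. In both cases one has to decide how much each neighbor should count. Spreading the weight over many neighbors suppresses noise, while concentrating it on the closest ones limits bias.

Sadhukhan, Paul and Dwivedi \cite{SPD25} make this decision by minimizing a bound on the error. The main guarantee for their method, $\awnn$, is a row-wise error bound in the presence of missing entries \cite[Thm.~2]{SPD25}. A companion result covers fully observed matrices \cite[Thm.~1]{SPD25}. Missing entries are the source of the difficulty. They force the weights to change from column to column, so the average bias is no longer a weighted average of row distances.

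The original proof derives the weights from a Lagrangian and substitutes them into the variance. It then regroups the bias by rows, introduces for each row the stopping times at which that row is selected, and applies two concentration bounds per row. Finally it cancels parts of the variance against parts of the bias. We show that all of these steps can be avoided by keeping the error grouped by columns.

\paragraph{Our Contributions}
\begin{enumerate}[label=(C\arabic*)]
\item We prove the main theorem of \cite{SPD25} from Jensen's inequality and two textbook tail bounds, with no formula for the weights. The complete proof is in Apps.~\ref{app:prop} and~\ref{app:main}.
\item Our version (Thm.~\ref{thm:main}) is slightly stronger. A weight-dependent remainder is replaced by a smaller explicit term of order $m^{-1/2}$, where $m$ is the number of columns, and the failure probability falls from $4\delta$ to $3\delta$.
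\item Read literally, the printed theorem is false. We prove it under the hypotheses on which the original proof relies, and give a counterexample for the omission of each.
\end{enumerate}

\paragraph{Related Work}
The closest work is \cite{SPD25}. The estimator, the bias--variance split and the idea of controlling the bias with Azuma's inequality all come from there. The later benchmark \cite{Chin25} implements $\awnn$, but we know of no other proof of its guarantee. In regression, Anava and Levy \cite{AL16} had earlier chosen neighbor weights by minimizing a bias--variance bound over the simplex. The $\awnn$ program is a Euclidean projection onto a simplex, whose solution is well known \cite{WC13}. Unweighted nearest neighbors with random column factors are analyzed in \cite{Dwi22}, which allows sequentially chosen observations, and in \cite{SPD24}. Our two devices also have standard relatives. Testing a minimizer against a feasible point is the basic inequality of penalized estimation, and applying Azuma's inequality to losses under predictable weights is familiar from online-to-batch conversion \cite{CCG04}.

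\paragraph{Organization}
Sec.~\ref{sec:setup} gives the model and isolates the one term that needs an argument. Sec.~\ref{sec:theory} states the guarantees, and Sec.~\ref{sec:examples} contains the counterexamples. Proofs are in the appendix.

\section{Problem set-up and Motivation}
\label{sec:setup}

Let $\Theta=(\theta_{k,j})$ be an unknown $n\times m$ matrix and let $A_{k,j}\in\{0,1\}$ be observation indicators. We see
\[
X_{k,j}=\theta_{k,j}+\epsilon_{k,j}\qquad\text{whenever } A_{k,j}=1 .
\]
Write $A_j$ and $\epsilon_j$ for the $j$-th columns of indicators and of noise. Every column is assumed to have an observed entry, since the estimator is otherwise undefined. We fix a target row $i$ and a level $\delta\in(0,1)$, and suppress them in the notation. Define vectors $d_1,\dots,d_m,\rho\in\mathbb R^n$ by
\begin{equation}\label{eq:rho}
d_{k,j}=(\theta_{k,j}-\theta_{i,j})^2,\qquad \rho=\frac1m\sum_{j=1}^m d_j .
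\end{equation}
Thus $\rho_k$ is the distance from row $k$ to the target row. The method is supplied with an estimate $\hr$ of $\rho$. As in the theorems of \cite{SPD25}, the noise level $\sigma>0$ is known.

\begin{assumption}[Distance estimates]\label{as:dist}
For constants $\zeta_k=\zeta_{k,i}(m,\delta)$, the event $\cE=\{|\hr_k-\rho_k|\le\zeta_k\text{ for all }k\}$ has probability at least $1-\delta$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
For each $j$, the vector $\epsilon_j$ is independent of $(\hr,A_j)$. Its coordinates are independent and satisfy $\E e^{t\epsilon_{k,j}}\le e^{\sigma^2t^2/2}$ for all real $t$.
\end{assumption}

\subsection{Background and early insights}

Let $\Delta_j$ be the set of probability vectors supported on $\{k:A_{k,j}=1\}$. Weights $w_j\in\Delta_j$ define the estimates and their row-wise error,
\[
\widehat\theta_{i,j}=\sum_{k:A_{k,j}=1}w_{k,j}X_{k,j},\qquad
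\mse=\frac1m\sum_{j=1}^m(\widehat\theta_{i,j}-\theta_{i,j})^2 .
\]
The quality of a weight vector is measured by
\[
F(w)=a\|w\|_2^2+\ip{w}{\hr},\qquad\text{where } a=2\sigma^2\log(2m/\delta).
\]

\begin{proposition}\label{prop:basic}
Let each $w_j\in\Delta_j$ be a measurable function of $(\hr,A_j)$. Under Assumption~\ref{as:noise}, with probability at least $1-\delta$,
\begin{equation}\label{eq:basic}
\mse\le\frac2m\sum_{j=1}^m\bigl\{F(w_j)+\ip{w_j}{\zeta}\bigr\}+\frac{2T}{m},
\qquad\text{where } T=\sum_{j=1}^m\ip{w_j}{d_j-\hr-\zeta}.
\end{equation}
\end{proposition}

The proof is in App.~\ref{app:prop}. If the weights are the same in every column, then $T\le0$ on $\cE$. The whole cost of column-dependent weights is therefore contained in the scalar $T$. We will bound $T$ directly, without trying to control the contribution of each row.

\section{Algorithm and Theoretical guarantees}
\label{sec:theory}

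$\awnn$ uses the weights
\begin{equation}\label{eq:awnn}
w_j=\operatorname*{arg\,min}_{w\in\Delta_j}F(w),\qquad j=1,\dots,m .
\end{equation}
This is the Euclidean projection of $-\hr/(2a)$ onto $\Delta_j$, so it is unique and is a measurable function of $(\hr,A_j)$. The selected neighbors, their number and their mean estimated distance are
\[
\cR_j=\{k:w_{k,j}>0\},\qquad K_j=|\cR_j|,\qquad \bar\rho_j=\frac1{K_j}\sum_{k\in\cR_j}\hr_k .
\]

\subsection{Matrix denoising}

When nothing is missing, these objects do not depend on $j$, and we drop the index.

\begin{theorem}\label{thm:denoise}
Suppose all entries are observed. Under Assumptions~\ref{as:dist} and~\ref{as:noise}, with probability at least $1-2\delta$, $\awnn$ satisfies
\begin{equation}\label{eq:denoise}
\mse\le2\Bigl\{\bar\rho-\frac{\sum_{k\in\cR}(\hr_k-\bar\rho)^2}{8\sigma^2\log(2m/\delta)}+\max_k\zeta_k\Bigr\}+\frac{4\sigma^2\log(2m/\delta)}{K}.
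\end{equation}
\end{theorem}

This is the bound of \cite[Thm.~1]{SPD25}, which is stated there with probability $1-3\delta$. We prove it in App.~\ref{app:denoise} for completeness. The main theorem does not depend on it.

\subsection{Matrix completion}

With missing entries, the columns in which a row is observed must be representative of that row.

\begin{assumption}[Columns]\label{as:col}
All entries satisfy $|\theta_{k,j}|\le M$. There are a filtration $(\cF_j)_{j=0}^m$ and a vector $\rho^*$ such that $\hr$ and $\rho^*$ are $\cF_0$-measurable and, for each $j$, $A_j$ is $\cF_{j-1}$-measurable, $d_j$ is $\cF_j$-measurable, and
\[
\E[d_j\mid\cF_{j-1}]=\rho^* .
\]
\end{assumption}

For example, let $\theta_{k,j}=f(u_k,v_j)$ with $f$ bounded and with i.i.d.\ column factors $v_j$ independent of the row factors $u_k$, and compute $\hr$ from a separate batch of columns. The pattern $A_j$ may then be any function of the row factors, that batch, the earlier columns and independent randomization.

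\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:dist}--\ref{as:col}, with probability at least $1-3\delta$, $\awnn$ satisfies
\begin{equation}\label{eq:main}
\mse\le\frac2m\sum_{j=1}^m\Bigl\{\bar\rho_j+\frac{a}{K_j}+\ip{w_j}{\zeta}\Bigr\}+16M^2\sqrt{\frac{2\log(1/\delta)}{m}} .
\end{equation}
In particular, on the same event, with $w_{k,\cdot}=(w_{k,1},\dots,w_{k,m})$,
\begin{equation}\label{eq:source}
\begin{split}
\mse\le{}&\frac2m\sum_{j=1}^m\bar\rho_j
+\frac2m\sum_{j=1}^m\sum_{k\in\cR_j}w_{k,j}\Bigl(16M^2\sqrt{\log(2/\delta)}\,\frac{\|w_{k,\cdot}\|_2}{\|w_{k,\cdot}\|_1}+\zeta_k\Bigr)\\
&+\frac{4\sigma^2\log(2m/\delta)}{m}\sum_{j=1}^m\frac1{K_j}.
\end{split}
\end{equation}
\end{theorem}

The proof is in App.~\ref{app:main}. Inequality \eqref{eq:source} is exactly the bound of \cite[Thm.~2]{SPD25}, which is stated there with probability $1-4\delta$. The row-by-row argument of that paper needs its concentration bounds to hold for all rows at once, and a union bound would turn $\log(2/\delta)$ into $\log(2n/\delta)$. With a single martingale this loss does not arise.

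The same proof works with other sources of randomness.

\begin{corollary}\label{cor:variants}
Thm.~\ref{thm:main} remains true if Assumption~\ref{as:col} is replaced by either of the following.
\begin{enumerate}[label=(\alph*)]
\item All entries satisfy $|\theta_{k,j}|\le M$, and $A_1,\dots,A_m$ are i.i.d.\ given $(\Theta,\hr)$.
\item Assumption~\ref{as:col} holds with $w_1,\dots,w_m$, in place of $\hr$, required to be $\cF_0$-measurable.
\end{enumerate}
\end{corollary}

See App.~\ref{app:variants}. Part (a) allows an arbitrary fixed matrix $\Theta$. It covers entries missing completely at random and independently of $\hr$, conditioned on no column being empty. Part (b) covers the reading of \cite{SPD25} in which the weights are simply treated as given.

\section{Counterexample Study}
\label{sec:examples}

Our hypotheses differ from the printed hypotheses of \cite{SPD25} in five places. For each, we point to the step of the original proof that uses our version, and show that \eqref{eq:source} can fail with probability greater than $4\delta$ without it.

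Take $\delta=10^{-3}$. In the first four examples $\Theta=0$, $M=0$ and nothing is missing. All $\zeta_k$ equal a number $z$, and the weights turn out to be uniform on $K$ rows with a common estimated distance $r$. The right sides of \eqref{eq:denoise} and \eqref{eq:source} then both equal
\[
B=2r+2z+2a/K .
\]

\paragraph{The distance is not shifted}
The printed definition of $\rho_k$ subtracts $2\sigma^2$, but \cite[Apps.~S.1, S.7]{SPD25} use \eqref{eq:rho}, as does \cite{SPD24}. With the shift, the exact estimates $\hr_k=-2\sigma^2$ give $z=0$ and $K=n$. Then $B=-4\sigma^2+2a/n$ is negative for large $n$.

\paragraph{The distances are accurate simultaneously}
The printed assumption concerns one pair of rows, but the same appendices apply it to all rows at the cost of one $\delta$. Take $n>1/\delta$, let $J$ be an independent uniformly chosen row other than $i$, and put $\hr=-2ae_J$, where $e_J$ is the $J$-th unit vector. Each coordinate is exact with probability at least $1-\delta$, so the pairwise condition holds with $z=0$. Here $F(w)=a\|w-e_J\|_2^2-a$, so $w=e_J$ and $B=-2a<0$. (A pairwise guarantee does imply Assumption~\ref{as:dist} with $\zeta_{k,i}(m,\delta/n)$.)

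\paragraph{The number $\sigma^2$ is the sub-Gaussian parameter}
It is introduced as the variance, but the same appendices put it in the exponent of the sub-Gaussian tail bound. Take $n=m=1$ and $\hr=z=0$. Let the noise be a fair sign with probability $5\delta$ and zero otherwise, so that its variance is $5\delta$. Using this value for $\sigma^2$ gives $B=20\delta\log(2/\delta)<1$, whereas $\mse=1$ with probability $5\delta$.

\paragraph{The weights are independent of the noise they average}
In \cite[Apps.~S.3, S.7]{SPD25}, a tail bound for fixed weights is applied to the selected weights. Let the noise consist of independent fair signs, so that $\sigma=1$. Compute the distances from the same data, as the implementation in \cite{SPD25} does:
\[
\hr_i=0,\qquad \hr_k=\frac1m\sum_{j=1}^m(X_{k,j}-X_{i,j})^2-2\quad(k\ne i).
\]
Assumption~\ref{as:dist} holds surely with $z=2$. For fixed $m$ and $n\to\infty$, the number $N$ of other rows of $X$ equal to row $i$ exceeds $2am$ with probability tending to one. On this event, let $w$ be uniform on these copies. The gradient $2aw+\hr$ equals $-2+2a/N$ on the copies and is at least $-2+2/m$, hence larger, elsewhere. By convexity, $w$ is the minimizer. Thus $\mse=1$ while $B=2a/N<1$.

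\paragraph{The observed columns are representative}
The bound $M$, the common conditional mean $\rho^*$ and the treatment of the weights as fixed in Azuma's inequality are introduced within \cite[App.~S.7]{SPD25}. Take $n=5$ and split the columns into four equal blocks. Let row $i$ be zero and let the other rows be the indicators of the four blocks. Observe only the entries equal to one. Set $M=1$, $\hr=\rho$ and $\zeta=0$, and use noise $\pm\sigma$ with $\sigma=1/m$. Then $K_j=1$ and $\bar\rho_j=1/4$, so the right side of \eqref{eq:source} is
\[
\frac12+64\sqrt{\frac{\log(2/\delta)}{m}}+\frac{4\log(2m/\delta)}{m^2}.
\]
This tends to $1/2$ as $m\to\infty$, while $\mse\ge(1-1/m)^2\to1$.

\begin{remark}
By the fourth example, the stated bounds do not hold in general when the same noise enters both the distances and the averages. We make no claim for that version of the algorithm.
\end{remark}

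\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Appendix to ``A Short Proof of the Error Bound for Adaptively-weighted Nearest Neighbors''
\end{center}

\section{Proof of Proposition~\ref{prop:basic}}
\label{app:prop}

Since $w_j$ is a probability vector,
\[
\widehat\theta_{i,j}-\theta_{i,j}=\sum_k w_{k,j}(\theta_{k,j}-\theta_{i,j})+\ip{w_j}{\epsilon_j}.
\]
The inequality $(x+y)^2\le2x^2+2y^2$ and Jensen's inequality give
\[
(\widehat\theta_{i,j}-\theta_{i,j})^2\le2\ip{w_j}{d_j}+2\ip{w_j}{\epsilon_j}^2 .
\]
Given $(\hr,A_j)$, the vector $w_j$ is fixed and $\ip{w_j}{\epsilon_j}$ is sub-Gaussian with parameter $\sigma^2\|w_j\|_2^2$. By Chernoff's bound,
\[
\Prob\bigl(\ip{w_j}{\epsilon_j}^2>a\|w_j\|_2^2\bigr)\le2e^{-a/(2\sigma^2)}=\delta/m .
\]
A union bound over the columns shows that, with probability at least $1-\delta$,
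\[
\mse\le\frac2m\sum_{j=1}^m\bigl\{a\|w_j\|_2^2+\ip{w_j}{d_j}\bigr\}.
\]
Adding and subtracting $\ip{w_j}{\hr+\zeta}$ in each summand gives \eqref{eq:basic}. \qed

\section{Proof of Theorem~\ref{thm:denoise}}
\label{app:denoise}

All $w_j$ equal one vector $w$, so $T=m\ip{w}{\rho-\hr-\zeta}\le0$ on $\cE$. By Proposition~\ref{prop:basic}, with probability at least $1-2\delta$ we have $\mse\le2F(w)+2\max_k\zeta_k$.

It remains to evaluate $F(w)$. A small mass can be moved in either direction between two coordinates in $\cR$, so the partial derivative $2aw_k+\hr_k$ is constant on $\cR$. Averaging over $\cR$ identifies the constant as $2a/K+\bar\rho$. Hence $w_k=1/K-x_k/(2a)$ on $\cR$, where the numbers $x_k=\hr_k-\bar\rho$ sum to zero over $\cR$. With $S=\sum_{k\in\cR}x_k^2$,
\[
F(w)=\Bigl(\frac aK+\frac S{4a}\Bigr)+\Bigl(\bar\rho-\frac S{2a}\Bigr)=\bar\rho-\frac S{4a}+\frac aK .
\]
Substituting the value of $a$ gives \eqref{eq:denoise}. \qed

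\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use the following classical inequality.

\begin{result}[Azuma--Hoeffding \cite{Hoe63,Azu67}]\label{res:azuma}
If $Z_1,\dots,Z_m$ are martingale differences with $|Z_j|\le c$ for a constant $c$, then $\sum_jZ_j\le c\sqrt{2m\log(1/\delta)}$ with probability at least $1-\delta$.
\end{result}

\paragraph{The objective}
The uniform distribution on $\cR_j$ is feasible in \eqref{eq:awnn}. Therefore
\begin{equation}\label{eq:uniform}
F(w_j)\le a/K_j+\bar\rho_j .
\end{equation}

\paragraph{The term $T$}
Let $\ell$ be the first index at which the vector $g=\rho^*-\hr-\zeta$ is largest, and let $e_\ell$ be the corresponding unit vector. On $\cE$, for every $j$,
\[
\ip{w_j}{g}\le g_\ell\le\rho^*_\ell-\rho_\ell=-\frac1m\sum_{t=1}^m\ip{e_\ell}{d_t-\rho^*}.
\]
Summing over $j$ shows that, on $\cE$,
\begin{equation}\label{eq:mart}
T=\sum_{j=1}^m\ip{w_j}{d_j-\rho^*}+\sum_{j=1}^m\ip{w_j}{g}\le\sum_{j=1}^mZ_j,
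\qquad\text{where } Z_j=\ip{w_j-e_\ell}{d_j-\rho^*}.
\end{equation}
By Assumption~\ref{as:col}, $\ell$ is $\cF_0$-measurable and $w_j$ is $\cF_{j-1}$-measurable. So $Z_j$ is $\cF_j$-measurable and $\E[Z_j\mid\cF_{j-1}]=0$. Both $d_j$ and $\rho^*$ lie in $[0,4M^2]^n$, so
\[
|Z_j|\le\|w_j-e_\ell\|_1\,\|d_j-\rho^*\|_\infty\le8M^2 .
\]
By Result~\ref{res:azuma} and Assumption~\ref{as:dist}, $T\le8M^2\sqrt{2m\log(1/\delta)}$ with probability at least $1-2\delta$. Inserting this and \eqref{eq:uniform} into \eqref{eq:basic} proves \eqref{eq:main} with probability at least $1-3\delta$.

\paragraph{The original form of the bound}
By Cauchy--Schwarz, $\|w_{k,\cdot}\|_2/\|w_{k,\cdot}\|_1\ge m^{-1/2}$ for every row $k$ that is ever selected. Since $\sum_{j,k}w_{k,j}=m$, the part of \eqref{eq:source} involving $M$ is at least $32M^2\sqrt{\log(2/\delta)/m}$. This is at least the last term of \eqref{eq:main}, and the other terms of the two bounds coincide. Hence \eqref{eq:main} implies \eqref{eq:source}. \qed

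\section{Proof of Corollary~\ref{cor:variants}}
\label{app:variants}

Only \eqref{eq:mart} changes. Since $\sum_j(d_j-\rho)=0$, on $\cE$ we have, for any probability vector $v$,
\[
T\le\sum_{j=1}^m\ip{w_j}{d_j-\rho}=\sum_{j=1}^m\ip{w_j-v}{d_j-\rho}.
\]
In case (a), take $v=\E[w_1\mid\Theta,\hr]$. Given $(\Theta,\hr)$, the summands are independent and centered. In case (b), take $v=\frac1m\sum_jw_j$. Then $\sum_j(w_j-v)=0$, so $\rho$ can be replaced by $\rho^*$ in the last sum, and the new summands are martingale differences. In both cases the summands are at most $8M^2$ in absolute value, and the proof ends as in App.~\ref{app:main}. \qed

\end{document}
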